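# Changing Conventions in Socially Intelligent Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A socially intelligent population consists of no-regret agents, any two of which do nearly as well as in a Pareto-optimal Nash equilibrium of a repeated two-player matrix game with private types. Such populations rely on conventions, and two conventions can be incompatible. We ask whether a population can pass from one convention to another through a sequence of generations, each of which cooperates with itself and with its predecessor. It always can, if the allowed failure probability is doubled and the tolerance on average regret and payoff is raised by some $\eta\in[4/T,1]$, where $T$ is the horizon. Then $24/\eta+2$ steps suffice, whatever the games and the conventions. This order is optimal in the worst case. For every initial tolerance between $4/T$ and $1/3$, we construct games with polynomially many actions, and two conventions for them, that require $1/(10\eta)$ steps even if intermediate generations may fail with probability $1/10$.

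**Keywords:** Social Intelligence, Conventions, Repeated Games, Backward Compatibility, Communication Complexity

## 1 Introduction

Agents that have learned to work together will eventually need to change the way they do so. Suppose that a firm runs thousands of scheduling assistants, which negotiate in pairs on behalf of their users. The assistants convey their users' preferences in a shorthand that nobody can audit, and an engineer, Dana, has a better protocol. She cannot replace every assistant at once, so each release must work with the one before it. She tries a release that speaks both protocols, but the same opening message has a different meaning in each. She tries to have new assistants announce themselves, but every possible announcement already means something to the old ones. Dana begins to suspect that the firm is locked in.

The model of Çelikok et al. (2025) lets us state her problem precisely. Building on Powers and Shoham (2004), they call a class of agents *socially intelligent* if each member has low regret and any two members cooperate successfully. They and Loftin et al. (2024) study how an outsider can learn to work with one fixed class. Loftin et al. (2023) observe that a class can exclude outsiders with a secret code, and Sriraman et al. (2026) train agents that handle several conventions. None of this tells us whether the different classes are connected to one another through classes that are themselves socially intelligent.

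In this work we show that they are, at a small cost. If the failure probability may double and the tolerance may grow by $\eta\in[4/T,1]$, any class can be turned into any other in $O(1/\eta)$ steps (Theorem 3.5). The construction does not look at payoffs or types. It opens a short pause at the end of the episode and moves it, generation by generation, to the beginning, where it can carry a version number. We then show that no method is faster by more than a constant factor in the worst case, for initial tolerances in $[4/T,1/3]$ and failure probabilities up to $1/10$ (Theorem 3.6). The hard instances need many types. With few types and a long horizon, four steps connect any two socially intelligent agents at a similar cost, and three do not always suffice (Section 3.1).

We know of no earlier bounds for this problem, but several of our tools have precedents. Evolutionary game theory studies change through secret handshakes (Robson, 1990), the role of unused messages (Banerjee and Weibull, 2000), and chains of neutral mutants (van Veelen, 2012). Our four-step construction is a secret handshake. Our general construction combines the engineering practice of upgrading readers before writers with the rewinding used in interactive coding (Schulman, 1992). The lower bound adapts the analysis of pointer chasing (Nisan and Wigderson, 1993) and the simulation of circuits by equilibria (Daskalakis et al., 2009; Chen et al., 2009).

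## 2 Preliminaries

We use the model of Çelikok et al. (2025). A *class of games* has $N\ge2$ actions, a type space $\Theta$ and a horizon $T$. A player of type $\theta$ who plays $a$ against $b$ receives $G(a,b;\theta)\in[0,1]$. Types are private and fixed for the episode. In each of the $T$ stages the two players move simultaneously and then observe both actions.

An *agent* $\pi$ maps its type $\theta$ and the history $h$ to a distribution $\pi(\theta,h)$ over actions. It may also know whether it is player 1 or player 2, and all requirements below apply to both seatings.

A player's *external regret* is
$$\max_a\sum_{t=1}^T\big[G(a,b_t;\theta)-G(a_t,b_t;\theta)\big].$$
An agent is $(\delta,\epsilon,T)$-*consistent* if, for every type and every partner, its regret exceeds $\epsilon T$ with probability at most $\delta$.

A *Pareto-optimal Nash equilibrium* (PONE) is a stage-game equilibrium that no other equilibrium strictly improves for both players. A player's *shortfall* from a PONE is $T$ times its payoff there, minus its realized total payoff. An episode *fails at tolerance* $\epsilon$ if, for every PONE, some player's shortfall exceeds $\epsilon T$. Two agents are $(\delta,\epsilon,T)$-*compatible* if, for every pair of types, they fail at tolerance $\epsilon$ with probability at most $\delta$.

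A nonempty set of agents is a $(\delta,\epsilon,T)$-*socially intelligent* (SI) class if its members are consistent and any two of them, equal or not, are compatible. An agent $\pi$ is SI if $\{\pi\}$ is. We allow $\delta=0$.

## 3 Migration

While one generation replaces another, agents from both are present and may be paired in any way. We require this mixed population to be socially intelligent.

**Definition 3.1 (Migration).** A $(\delta,\epsilon,T)$-*migration of length* $L$ from $\mathcal C$ to $\mathcal C'$ is a sequence of nonempty sets of agents $\mathcal C=\mathcal C_0,\mathcal C_1,\dots,\mathcal C_L=\mathcal C'$ such that each union $\mathcal C_{j-1}\cup\mathcal C_j$ is a $(\delta,\epsilon,T)$-SI class.

Our intermediate agents run existing agents on edited histories. Let $I$ be a fixed set of stages. An agent *follows $\pi$ outside $I$* if at each stage not in $I$ it plays $\pi(\theta,\tilde h)$, where $\tilde h$ is the history with the stages of $I$ deleted. It may do anything during $I$.

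**Lemma 3.2.** *Let $\mathcal C$ be a $(\delta,\epsilon,T)$-SI class, and let $|I|\le q$.*

*(a) An agent that follows a member of $\mathcal C$ outside $I$ is $(\delta,\epsilon+2q/T,T)$-consistent.*

*(b) Two agents that, when paired, both follow members of $\mathcal C$ outside $I$ are $(\delta,\epsilon+q/T,T)$-compatible.*

*(c) Fix two $(\delta,\epsilon',T)$-consistent agents. Suppose that along each complete history a third agent uses the same action distributions as one of these two. Then it is $(2\delta,\epsilon',T)$-consistent.*

*Proof.* (a) Fix the type and the partner, and let $\pi$ be the member followed. Given the retained stages so far, the agent's next retained action has law $\pi(\theta,\tilde h)$ and is independent of the partner's simultaneous action. The retained stages are therefore distributed as the start of an episode between $\pi$ and some partner. Extend that episode to length $T$. The real episode is obtained from it by removing at most $q$ stages and inserting at most $q$, which changes the regret by at most $2q$.

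(b) The retained stages are distributed as the start of an episode between two members of $\mathcal C$. Payoffs lie in $[0,1]$, so each real total is at least the total in that episode minus $q$.

(c) Against a fixed partner, the probability of each complete history is at most the sum of its probabilities under the two agents. ∎

### 3.1 Theoretical Ablations

We first examine the two shortcuts from the introduction. A release that speaks both protocols would give a migration of length two. Giving each side its own translator would give length three. Neither works in general, because two agents can misread each other without ever seeing anything unusual.

**Proposition 3.3.** *For each $T\ge40$ there are a class of games with three actions and two types, and two $(0,1/T,T)$-SI agents, with no $(1/5,1/5,T)$-migration of length at most three between them.*

*Proof.* The actions are gifts $0,\frac12,1$ to the partner, and the types are *high* and *low*:
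$$G(a,b;\text{high})=\left(1-\tfrac1T\right)b+\tfrac1T\mathbf 1[a=b],\qquad G(a,b;\text{low})=\left(1-\tfrac1T\right)b+\tfrac1T\mathbf 1[a=\tfrac12].$$
Every agent has regret at most $1$. The only PONE is $(1,1)$ if both types are high, and $(\frac12,\frac12)$ otherwise.

Agent $\pi$ opens with $1$ if high and with $\frac12$ if low. Agent $\pi'$ uses the opposite code. From stage 2, each expects the gift $1$ if both openings mean "high" in its code, and $\frac12$ otherwise. It gives the expected gift until the partner fails to do so, and gives $0$ from then on. Both agents are $(0,1/T,T)$-SI.

A shorter migration can be padded by repetition, so suppose that there is one of length three. It contains compatible agents $\sigma,\sigma'$, with $\sigma$ compatible with $\pi$ and $\sigma'$ compatible with $\pi'$. Give both the high type.

Against a high $\pi$, opening with anything but the high code gives $\sigma$ a shortfall of at least $T/2-3/2$. Against a low $\pi$, departing from $\frac12$ in stages $2,\dots,\lfloor T/2\rfloor$ gives it a shortfall of at least $T/4-3/2$. Both exceed $T/5$. The same bounds hold for $\sigma'$ against $\pi'$.

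Hence, for the first $\lfloor T/2\rfloor$ stages, $\sigma$ answers $(\frac12,\frac12,\frac12,\dots)$ with $(1,\frac12,\frac12,\dots)$ with probability at least $3/5$. Likewise $\sigma'$ answers the second sequence with the first with probability at least $3/5$. When paired, they produce these sequences with probability at least $9/25>1/5$. The shortfall of $\sigma$ is then at least $T/4-5/4>T/5$, a contradiction. ∎

The second shortcut is to let new agents announce themselves. This works when there are too few types to use up all the short openings.

**Proposition 3.4.** *Let $\Theta$ be finite, let $\kappa\in(0,1)$, and suppose that $q=\lceil\log_N(4|\Theta|^2/\kappa)\rceil\le T$. Any two $(\delta,\epsilon,T)$-SI agents $\pi,\pi'$ are joined by a $(2\delta+\kappa,\epsilon+2q/T,T)$-migration of length four.*

*Proof.* For a string of $q$ actions, consider the probability that a player opens with it in self-play. Sum this over both agents, both seats and all pairs of types. The average of the sum over all strings is $4|\Theta|^2/N^q\le\kappa$. Choose a string whose sum is at most $\kappa$, and call it the *beacon*.

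Let $B$ play the beacon and follow $\pi$ outside the first $q$ stages. Let $\pi_+$ and $\pi'_+$ act as $\pi$ and $\pi'$, except that they continue as $B$ if the partner opens with the beacon. Consider the sequence $\pi,\pi_+,B,\pi'_+,\pi'$.

Consistency follows from Lemma 3.2(a,c), and compatibility of $B$ with itself and its neighbors from Lemma 3.2(b). Every other required pairing coincides with self-play of $\pi$ or $\pi'$ unless the beacon occurs, which has probability at most $\kappa$. ∎

### 3.2 Upper Bound for Migration

In general there may be no short beacon, since every opening may be used with certainty by some type. The last few stages, however, can always be changed, because little payoff depends on them. We carry this freedom backward through the episode.

**Moving a pause.** Fix an SI agent $\pi$, an integer $w\ge1$, and two actions named $0$ and $1$. For $j\ge0$ let
$$I_j=\{jw+1,\dots,jw+w+1\},$$
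ignoring stages after $T$. The agent $D_j$ follows $\pi$ outside $I_j$. During this pause it plays $0$ for $w$ stages and then plays $1$. Stage $jw+1$ is both the first stage of $I_j$ and the last stage of $I_{j-1}$. At that stage $D_j$ plays $0$ and $D_{j-1}$ plays $1$.

**Listen-then-rewind strategy.** For $j\ge1$, the agent $E_j$ uses this stage to tell the two apart:

1. Play as $D_j$ up to and including stage $jw+1$.
2. If the partner played $1$ at that stage, continue as $D_{j-1}$. This discards the last $w$ stages of conversation.
3. Otherwise, continue as $D_j$.

Generations that listen must alternate with generations that do not. An agent with a later pause is still running $\pi$ at stage $jw+1$, and $E_j$ could mistake its action for a signal.

**Theorem 3.5.** *Let $\mathcal C$ and $\mathcal C'$ be $(\delta,\epsilon,T)$-SI classes for the same class of games, with any type space. For every $\eta\in[4/T,1]$ there is a $(2\delta,\epsilon+\eta,T)$-migration from $\mathcal C$ to $\mathcal C'$ of length at most $24/\eta+2$.*

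*Proof.* Set $w=\lfloor\eta T/2\rfloor-1$. Then $w\ge1$, $w\ge\eta T/6$ and $2(w+1)/T\le\eta$. Let $J$ be the least integer with $Jw\ge T-w-1$, so that $J\ge1$ and $Jw<T-1$.

Choose $\pi\in\mathcal C$ and $\pi'\in\mathcal C'$. Build $D_j,E_j$ from $\pi$. Build $D'_j,E'_j$ from $\pi'$ with the roles of $0$ and $1$ exchanged. Let $B$ play $0$ throughout $I_0$. Outside $I_0$, it follows $\pi$ if the partner's first action was $0$, and $\pi'$ otherwise. The migration is
$$\mathcal C,\ E_J,\ D_{J-1},\ E_{J-1},\ \dots,\ E_1,\ D_0,\ B,\ D'_0,\ E'_1,\ \dots,\ D'_{J-1},\ E'_J,\ \mathcal C'.$$
Its length is $4J+2\le4T/w+2\le24/\eta+2$.

Each new agent has at most two branches. If a branch is fixed in advance, the agent follows $\pi$ or $\pi'$ outside at most $w+1$ stages. Lemma 3.2(a,c) therefore gives consistency.

For compatibility we apply Lemma 3.2(b) to each required pairing:

- $E_J$ and any member of $\mathcal C$ follow members of $\mathcal C$ outside the last $w+1$ stages.
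- Two agents from $\{D_j,E_j\}$ both play $0$ at stage $jw+1$, so both follow $\pi$ outside $I_j$. Two copies of $D_0$ follow $\pi$ outside $I_0$.
- When $E_j$ meets $D_{j-1}$, it sees $1$ at stage $jw+1$, so both follow $\pi$ outside $I_{j-1}$.
- When $B$ meets $B$ or $D_0$, both follow $\pi$ outside $I_0$. When $B$ meets $D'_0$, both follow $\pi'$ outside $I_0$.

The remaining primed pairings are symmetric. ∎

Every generation is built directly from $\pi$ or $\pi'$, so losses do not accumulate along the migration. In particular, an extra allowance of four units of total payoff and regret, with $\delta$ doubled, connects any two classes.

### 3.3 Lower Bound for Migration

The pause above advances by about $\eta T/2$ stages every two generations. Intermediate agents could instead randomize, exploit the payoffs, or invent unrelated protocols. In the worst case this saves only a constant factor.

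**Theorem 3.6.** *For every $T\ge12$ and $\epsilon\in[4/T,1/3]$ there are a class of games, with $T^{O(1)}$ actions and $2^{T^{O(1)}}$ types, and two deterministic $(0,\epsilon,T)$-SI agents $\pi,\pi'$ with the following property. For every $\eta\ge0$, each $(1/10,\epsilon+\eta,T)$-migration from $\pi$ to $\pi'$ has length*
$$L\ \ge\ \frac{\lfloor T/3\rfloor}{\lceil\eta T\rceil+5}.$$
*In particular, $L\ge1/(10\eta)$ when $\eta\ge4/T$. The bound holds for any chain of agents in which neighbors are $(1/10,\epsilon+\eta,T)$-compatible, whether or not the agents are consistent.*

**Proof sketch.** Each type has a favorite plan and a private table that prescribes its next action after every short history. Following both tables for $\lfloor T/3\rfloor$ stages reveals whose plan is played in equilibrium. Agent $\pi$ does this, and $\pi'$ does the same with its first action relabeled.

Suppose that one generation follows its table for $t$ stages, and the next departs from its own table much earlier. Until stage $t$, the older agent then answers questions about the wrong branch of its table. The lost time cannot be recovered, because the right branch can only be explored one step at a time. So each generation must follow its table for all but about $\eta T$ of the stages for which its predecessor did. The full proof is in the supplementary material.

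The obstruction does not depend on having discrete generations. Call a finitely supported distribution $\rho$ over agents *cooperative* if, for every pair of types, two independent draws from $\rho$ fail at tolerance $\epsilon+\eta$ with probability at most $1/20$. The total variation distance between two distributions is the fraction of the population that must be replaced to pass from one to the other.

**Corollary 3.7.** *In the games of Theorem 3.6, let $\eta\ge4/T$. Consider a sequence of cooperative distributions from the point mass on $\pi$ to the point mass on $\pi'$, with consecutive distances at most $1/40$. The sum $\Lambda$ of these distances satisfies $40\Lambda+1\ge1/(10\eta)$.*

*Proof.* Cut the sequence whenever the distance accumulated since the previous cut reaches $1/40$. This gives at most $40\Lambda+1$ segments, each with endpoints within distance $1/20$. Independent draws from the two endpoints of a segment fail with probability at most $1/20+1/20$. A distribution over agents is equivalent to a single agent (Kuhn, 1953), so Theorem 3.6 applies to the chain of endpoints. ∎

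## 4 Conclusion

Socially intelligent populations are never locked into a convention, provided that they accept a doubled failure probability and an extra tolerance $\eta\in[4/T,1]$. What they give up is speed. For initial tolerances in $[4/T,1/3]$ and initial failure probabilities at most $1/20$, the worst-case number of steps lies between $1/(10\eta)$ and $24/\eta+2$. In the hard instances, an average member of the population must be replaced on the order of $1/\eta$ times as $\eta$ becomes small.

Our results concern the migrations available to a designer who can run the existing agents on edited histories. They do not say that self-interested learning would find these migrations. We also leave open the behavior for $\eta<4/T$, and whether doubling the failure probability is necessary.

## Supplementary Material: Proof of Theorem 3.6

### A.1 Games Whose Equilibria Evaluate a Circuit

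Let $U$ be the set of bit strings of some fixed length, called *plans*. Let types be bit strings of a common length, and let each type $\theta$ have a *favorite* $u_\theta\in U$. Let $F:\Theta\times\Theta\to U$ be symmetric, with $F(\theta,\theta')\in\{u_\theta,u_{\theta'}\}$. Suppose that $F$ is computed by a NAND circuit with at most $m$ wires, counting inputs, and with distinct output wires.

**Lemma A.1.** *Let $S\ge16m^2$, $\gamma\in(0,1)$ and $\nu\in[0,1]$. There is a class of games with action set $U\times[S]$ as follows. The first coordinate of an action $a$ is its plan $u(a)$. The second determines an effort $z(a)\in\{0,1\}$, and both efforts occur. Writing*
$$\Gamma(a,b;\theta)=\mathbf 1[u(a)=u(b)=u_\theta]\,\big(\nu+(1-\nu)z(b)\big),$$
*we have $|G-\Gamma|\le\gamma$. In every Nash equilibrium for types $(\theta_1,\theta_2)$, both players use only the plan $F(\theta_1,\theta_2)$ and the effort $0$.*

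*Proof.* Each player evaluates the circuit with its own type as the first argument. Order the wires topologically, starting with the bits of the first argument. Give each wire two consecutive *slots*. A player's *correct bit* in the first slot is the wire's value in its own evaluation. In the second it is the wire's value in its partner's evaluation. Let $M\le2m$ be the number of slots.

Each correct bit is of one of three kinds:

- a bit of the player's own type;
- a copy of the partner's correct bit in an earlier slot $j_1$;
- the NAND of the partner's correct bits in earlier slots $j_1,j_2$.

Indeed, second slots and bits of the partner's type are copies, and a gate reads the partner's second slots for its input wires.

Map $[S]$ onto the tuples $(z,j,v,e)$, where $z,v$ are bits and $j,e$ are slots. Primes denote the partner's coordinates. According to the kind of slot $j$, define
$$\psi_j=\begin{cases}2c-1&\text{for an own bit }c,\\ \mathbf 1[j'=j_1](2v'-1)&\text{for a copy},\\ \mathbf 1[j'\in\{j_1,j_2\},\,v'=0]-\frac1{2M}&\text{for a NAND}.\end{cases}$$
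Let $K=1$ if $j'$ is the first slot of an output wire and $v'$ equals the corresponding bit of the player's own plan. Otherwise let $K=0$. Set
$$G=(1-\gamma)\Gamma+\frac\gamma6\Big(3-z+K+\mathbf 1[e=j']-\mathbf 1[j=e']+\frac{v\psi_j}{2M}\Big).$$
The bracket lies in $[0,6]$, so $G\in[0,1]$ and $|G-\Gamma|\le\gamma$.

Fix an equilibrium. A player's expected payoff is a sum of separate functions of its plan, of $z$, of $(j,v)$ and of $e$. Every action it uses maximizes each of them. In particular $z=0$.

Each player's $j$ is uniformly distributed. Suppose not. The partner's $e'$ is supported on the most likely values of $j$, so some slot is never chosen as $e'$. That slot with $v=0$ contributes $0$ to the bracket. Some other slot is chosen as $e'$ with probability at least $1/M$. It is a most likely value of $j$, so the player uses it. But it contributes at most $-1/M+1/(2M)<0$, a contradiction.

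We now show by induction on slots that both players pair each $j$ with its correct bit $v$. If this holds for earlier slots, then by uniformity $\mathrm E[\psi_j]$ is positive when the correct bit is $1$ and negative when it is $0$. This forces $v$.

Since $F$ is symmetric, $\mathrm E[K]$ is therefore $1/M$ times the number of bits on which the player's plan agrees with $F=F(\theta_1,\theta_2)$. At least one player has favorite $F$. For that player the plan $F$ maximizes $\mathrm E[\Gamma]$ and uniquely maximizes $\mathrm E[K]$, so it uses only $F$. The same two statements then hold for the other player. ∎

### A.2 The Two Conventions

Let $N$ be a power of two, to be fixed below, and put
$$k=\lfloor T/3\rfloor,\qquad \xi=\frac1{200T},\qquad d=\lceil2T\xi^{-2}\ln N\rceil,\qquad\gamma=\frac1{4T},\qquad\nu=1+\epsilon-\frac{k+2}T.$$
Our assumptions give $\nu\in[0,1]$. Actions are strings of $\log_2N$ bits, whose leading bits form the plan.

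**Types.** A *node* is a history of length less than $k$, written with the player's own action first in each stage. Encode nodes as distinct bit strings representing elements of the field of size $N^{2k}$. A *table* $x$ is a polynomial of degree less than $d$ over this field. Its *label* $x(g)$ at node $g$ is the action given by the last $\log_2N$ bits of its value at $g$. For a uniformly random table, the labels at any $d$ distinct nodes are independent and uniform. A type is a pair $(x,u)$ of a table and a favorite.

**Agents.** With type $(x,u)$, the agent $\pi$ plays as follows:

1. In stages $1,\dots,k$, play the label of the current history. If the partner has already used plan $u$, play $u$ padded with zeros instead.
2. In stage $k+1$, announce the favorite by playing plan $u$.
3. The *agreed plan* is the smaller announced plan if the two actions of stage $k$ end in the same bit, and the larger otherwise. Play it with effort $1$ until the partner departs from it, and play plan $u$ from then on.

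The agent $\pi'$ adds $1$ modulo $N$ to the first action of $\pi$. Afterwards it plays as $\pi$, having subtracted $1$ from both actions of the first stage.

**Payoffs.** Let $F(\theta_1,\theta_2)$ be the agreed plan in self-play of $\pi$, which is also that of $\pi'$. It is symmetric and equals one of the favorites. Computing it takes $2k$ polynomial evaluations and some comparisons. It therefore has a circuit with at most $m=\mathrm{poly}(T,\log N)$ wires, whatever the length of the plans.

Let $S$ be the least power of two with $S\ge16m^2$. Both $S$ and $d$ are polynomial in $T$ and $\log N$, so we can choose $N=T^{O(1)}$ with
$$N\ge1000\,TSd.\tag{1}$$
Take $|U|=N/S$ and apply Lemma A.1. In every equilibrium, a player whose favorite is $F$ receives within $\gamma$ of $\nu$, and any other player receives at most $\gamma$.

**Both agents are SI.** Under $\Gamma$, a player incurs regret only when its partner uses its favorite and it does not. For our agents this happens at most once in step 1, at most once in step 3, and for $\pi'$ possibly also in the first stage. The regret under $G$ is thus at most $3+2\gamma T\le\epsilon T$.

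In self-play, a player whose favorite is $F$ has shortfall at most
$$(\nu+\gamma)T-(1-\gamma)(T-k-1)\le\epsilon T-1+2\gamma T\le\epsilon T.$$
Any other player has shortfall at most $\gamma T$. So $\pi$ and $\pi'$ are $(0,\epsilon,T)$-SI.

### A.3 Faithfulness Is Inherited

A *specification* $\alpha$ prescribes labels at no more than $2k$ nodes. Let $\mu_\alpha$ be the distribution over types in which the table is uniform subject to $\alpha$, and the favorite is uniform and independent of the table. We say that $\alpha$ *covers* a history $h$ if it labels each proper prefix of $h$ with the player's next action in $h$.

**Definition A.2 (Faithfulness).** For an integer $t\le k$, an agent is *$t$-faithful* if the following holds in both seats, for every history $h$ of length at most $t$ and every specification $\alpha$ covering $h$. When the agent's type is drawn from $\mu_\alpha$ and the partner plays its side of $h$, the agent plays its own side of $h$ with probability at least $1/2$. For $t\le0$ there is no requirement.

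**Lemma A.3.** *Let $s=\lceil\eta T\rceil$. If $\sigma$ is $t$-faithful and $\sigma,\sigma'$ are $(1/10,\epsilon+\eta,T)$-compatible, then $\sigma'$ is $(t-s-5)$-faithful.*

*Proof.* Suppose that $\sigma'$ violates the definition for a specification $\beta$ and a history $h$ of length $r$, where $1\le r\le t-s-5$. By symmetry we may take it to be player 2. We write all histories from player 1's side, and index player 2's table accordingly.

Let $\alpha$ consist of the $r$ labels that cover $h$ for player 1. Draw types $(x,u_1)\sim\mu_\alpha$ and $(y,u_2)\sim\mu_\beta$ independently. We show that $\sigma$ and $\sigma'$ fail with probability greater than $1/10$. This must then also happen for some fixed pair of types, contradicting compatibility.

Sample each agent's action at every history in advance, giving pure strategies $\tau_1,\tau_2$. The triples $\omega_1=(x,u_1,\tau_1)$ and $\omega_2=(y,u_2,\tau_2)$ are independent. Define the *intended path* by
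$$g_0=\emptyset,\qquad g_{i+1}=g_i\cdot\big(x(g_i),y(g_i)\big).$$
Both specifications cover $h$, so $g_r=h$.

**Step 1: play leaves the intended path.** In the *modified episode*, player 1 plays its labels for the first $t$ stages and follows $\tau_1$ afterwards. Player 2 follows $\tau_2$ throughout. Let $h'$ be the first $t$ stages of this episode, and define two events:

- $\mathsf{Dev}$: $h'$ does not begin with $h$.
- $\mathsf{Fol}$: $\tau_1$ agrees with $x$ at every proper prefix of $h'$.

On $\mathsf{Fol}$, the modified episode is the real one.

The event $\mathsf{Dev}$ says that $\tau_2$ departs from $h$ when player 1 plays its side of $h$. It depends only on $\omega_2$, and it has probability greater than $1/2$.

Given $\omega_2$ and $h'$, player 1's type has law $\mu_{\alpha'}$, where $\alpha'$ adds the labels along $h'$ to $\alpha$. This specification has at most $r+t\le2k$ labels and covers $h'$. Faithfulness gives $\Pr[\mathsf{Fol}\mid\omega_2,h']\ge1/2$. Hence
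$$\Pr[\mathsf{Dev}\cap\mathsf{Fol}]>1/4.\tag{2}$$

Let $\mathsf{Hit}$ be the event that $u_1=u_2$, or that one of these plans is used by either player in $g_{k-1}$ or by player 1 in $h'$. The favorites are independent of the intended path, so the first two possibilities have total probability at most $4k/|U|$. They include player 1's actions at proper prefixes of $h$. Each of its other actions in $h'$ is uniform given $\omega_2$, $u_1$ and the earlier stages, so these contribute at most $2k/|U|$. By (1),
$$\Pr[\mathsf{Hit}]\le6k/|U|\le1/1000.\tag{3}$$

**Step 2: an observer.** An observer of the modified episode starts with
$$Z_0=\big(u_1,u_2,h',x(g_r),y(g_r)\big).$$
Let $J=k-r-2$. In round $j=1,\dots,J$, the observer extends $Z_{j-1}$ to $Z_j$ as follows:

1. Watch the next stage.
2. If the two actions in that stage have the same plan, watch one more stage.
3. Learn the labels $x(g_{r+j})$ and $y(g_{r+j})$.

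At most $t+2J\le T$ stages are watched, counting $h'$. The record $Z_j$ determines its *current node* $g_{r+j+1}$. The current node of $Z_J$ is $g_{k-1}$.

For a possible record $\zeta$, let $X(\zeta)$ be the set of $\omega_1$ that produce player 1's entries of $\zeta$ in response to player 2's entries. Define $Y(\zeta)$ likewise. Then
$$\{Z_j=\zeta\}=\{\omega_1\in X(\zeta)\}\cap\{\omega_2\in Y(\zeta)\},$$
so $\omega_1$ and $\omega_2$ remain independent given $Z_j$.

Call a set *large* if its probability is at least $N^{-3T-1}$. A record has at most $2+2T+2k\le3T$ entries, each with at most $N$ values, and its earlier entries determine whether it continues. So $Z_j$ takes at most $N^{3T}$ values. It follows that $X(Z_j)$ and $Y(Z_j)$ are both large except with probability at most $1/N$.

**Step 3: few labels are exposed.** A node $g$ is *exposed* in a set $X$ if the law of $x(g)$ given $\omega_1\in X$ is at total variation distance more than $\xi$ from uniform. We claim that a large set has fewer than $d$ exposed nodes.

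Given a large set, the table has density at most $N^{2k}N^{3T+1}\le N^{4T}$ relative to a uniform table. Its relative entropy is thus at most $4T\ln N$. We use three standard facts (Cover and Thomas, 2006):

- Relative entropy does not increase when a function is applied.
- Relative entropy from a product measure is at least the sum of the relative entropies of the marginals.
- Relative entropy is at least twice the squared total variation distance.

The labels of a uniform table at $d$ distinct nodes are independent. So $d$ exposed nodes would give $2d\xi^2<4T\ln N$, contrary to the choice of $d$. The same claim holds for player 2.

**Step 4: the current node stays unexposed.** Call $Z_j$ *fresh* if its current node is exposed in neither $X(Z_j)$ nor $Y(Z_j)$.

First consider $Z_0$ on the event $\mathsf{Dev}$. Together, $\alpha$ and $X(Z_0)$ constrain $x$ only by prescribing fewer than $d$ labels, all at prefixes of $h$ or $h'$. The node $g_{r+1}$ strictly extends $h$, so it is not among them, and $x(g_{r+1})$ is exactly uniform.

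Next fix $\omega_2$, $u_1$ and $h'$. This determines $Y(Z_0)$. The label $x(h)$ is still uniform, because play never reached $h$. Different values of this label give different nodes $g_{r+1}$. If $Y(Z_0)$ is large, then $g_{r+1}$ is exposed in it with probability at most $d/N$. Therefore
$$\Pr[\mathsf{Dev},\ Z_0\text{ not fresh}]\le(1+d)/N.$$

Now condition on a fresh $Z_{j-1}$ with current node $g$, and fix $\omega_1$. This fixes $x(g)$ and player 1's next action. We count the possibilities for $X(Z_j)$. If the round has one stage, this set is already determined. If the round has two stages, the set also depends on player 2's action in the first of them. That action has the same plan as player 1's, so it takes at most $S$ values. The set does not depend on player 2's last action in the round, or on $y(g)$.

There are thus at most $S+1$ possibilities, and the large ones expose at most $(S+1)d$ nodes in all. The label $y(g)$ is independent of $\omega_1$ and within $\xi$ of uniform. So the next current node $g\cdot(x(g),y(g))$ is one of these nodes with probability at most $\xi+(S+1)d/N$. The same argument applies to player 2. Allowing for sets that are not large,
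$$\Pr[Z_{j-1}\text{ fresh},\ Z_j\text{ not fresh}]\le\frac1N+2\xi+\frac{2(S+1)d}N\le2\xi+\frac{5Sd}N.$$
Summing these at most $k$ terms and using (1),
$$\Pr[\mathsf{Dev},\ Z_J\text{ not fresh}]\le k\Big(2\xi+\frac{5Sd}N\Big)\le\frac1{200}.\tag{4}$$

**Step 5: the episode fails.** Let $\mathsf A$ be the event that $\mathsf{Dev}$ and $\mathsf{Fol}$ hold, $\mathsf{Hit}$ does not, and $Z_J$ is fresh. By (2)–(4), $\Pr[\mathsf A]>0.24$. This event is determined by $(Z_J,\omega_1)$. Condition on any value of that pair in $\mathsf A$.

For $i=1,2$, let $\ell_i$ count the watched stages in which the players do not both use plan $u_i$. Each of the first $t$ stages counts toward both $\ell_1$ and $\ell_2$. Since $u_1\ne u_2$, every later stage counts toward at least one, and a stage with different plans counts toward both. Each round therefore adds at least $2$ to $\ell_1+\ell_2$. So for some $i$ determined by $Z_J$,
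$$\ell_i\ge t+J=k+(t-r)-2\ge k+s+3.$$

Neither favorite occurs in $g_{k-1}$, so self-play of $\pi$ would follow the intended path for all $k$ stages. Thus the last bits of $x(g_{k-1})$ and $y(g_{k-1})$ decide which favorite equals $F$. The first label is fixed by our conditioning, and the second is within $\xi$ of uniform. Hence $F=u_i$ with conditional probability at least $1/2-\xi$.

In that case, player $i$'s shortfall from every PONE is at least
$$(\nu-\gamma)T-(T-\ell_i+\gamma T)=\epsilon T+\ell_i-k-\tfrac52\ \ge\ \epsilon T+s+\tfrac12\ >\ (\epsilon+\eta)T.$$
Since $\mathsf{Fol}$ holds, this is a failure of the real episode. The failure probability is at least $0.24\,(1/2-\xi)>1/10$, as required. ∎

### A.4 Completing the Proof

Along a fixed history of length at most $k$, the agent $\pi$ plays its labels unless the partner uses its favorite. This has probability at most $k/|U|<1/2$, so $\pi$ is $k$-faithful. The agent $\pi'$ never opens with its label, so it is not $1$-faithful.

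Let $\pi=\pi_0,\pi_1,\dots,\pi_L=\pi'$ be a chain in which neighbors are $(1/10,\epsilon+\eta,T)$-compatible. A migration gives such a chain by choosing one agent from each generation. By Lemma A.3 and induction, $\pi_L$ is $(k-L(s+5))$-faithful. Therefore $k-L(s+5)\le0$, which is the bound of Theorem 3.6.

Finally, $k\ge T/4$, and $\eta T\ge4$ implies $s+5\le\eta T+6\le\frac52\eta T$. In that case $L\ge1/(10\eta)$. ∎
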